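\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\dd}{\,\mathrm{d}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[A short proof for block estimators]{A short proof of the limit
distribution theorem for block estimators in multiple isotonic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Han and Zhang found the pointwise limit distribution of the max-min block
estimator in multiple isotonic regression. Their proof bounds every side of
the optimal block from above and from below, once for the estimator and once
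for its Gaussian limit. We prove their theorem in full, under the same
assumptions, without this two-sided localization. One weighted central limit
theorem controls the noise on all blocks simultaneously. A subsequence
argument then passes to the limit in the max-min formula, and Kolmogorov's
zero-one law disposes of degenerate blocks. Lattice and random designs, mixed
derivatives and flat directions are treated together. The argument also gives
the limit distribution when the critical dimension is not unique, a case in
which the original theorem gives only the rate.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

The pointwise behavior of monotone estimators of one variable has been
understood since the work of Prakasa Rao \cite{PR69} and Brunk \cite{Bru70}.
Where the true function has a nonzero derivative, the error is of order
$n^{-1/3}$ and has a Chernoff limit. Wright \cite{Wri81} treated points at
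which the function is flatter.

In several variables, the model is
\[
Y_i=f_0(X_i)+\xi_i,\qquad X_i\in[0,1]^d,
\]
with $f_0$ nondecreasing in each coordinate. Write $\bar Y|_A$ for the mean of
the $Y_i$ with $X_i\in A$. The max-min block estimator of Fokianos, Leucht and
Neumann \cite{FLN20}, studied further in \cite{DZ20}, is
\begin{equation}\label{eq:estimator}
\hat f_n(x_0)=\max_{x\le x_0}\
\min_{\substack{y\ge x_0\\ [x,y]\cap\{X_i\}\ne\emptyset}}\bar Y|_{[x,y]} .
\end{equation}
The main theorem of Han and Zhang \cite[Theorem 1]{HZ20} says that
$\hat f_n(x_0)-f_0(x_0)$, suitably normalized, converges in law to the sup-inf
of a Gaussian field with a polynomial drift.

The obstacle to proving this is that block averages do not converge uniformly:
the bias is unbounded on long blocks, and the noise is unbounded on thin ones.
In \cite{HZ20} the optimal block is shown to be neither long nor thin, by
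quantitative large and small deviation estimates, and the argument is then
repeated for the limit field. Later work on confidence intervals \cite{DHZ21}
and credible intervals \cite{WG23} builds on this method. The closest
simplification known to us is due to Ren \cite{Ren26}, who avoids the small
deviation step for additive models on a lattice. There the estimator reduces
to a univariate one, whose law can be expressed through the maxima of two
independent partial sum processes. Such a splitting is not available for
\eqref{eq:estimator} when $d\ge2$, because some of the $2^d$ pieces into which
$x_0$ cuts a block depend on both corners.

The purpose of this paper is to give a short proof of the whole theorem. It
rests on three observations.
\begin{enumerate}
\item Divide the indicator of each block by a weight that measures its size.
The resulting class has a square integrable envelope, so a textbook central
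limit theorem covers all blocks at once.
\item Either inequality between a max-min and its limit can be proved while
one corner of the block is held fixed. The blocks that occur then cannot become
thin, so nothing about thin blocks is needed for finite $n$.
\item The other corner may converge to a degenerate position. Excluding this
is a qualitative question about white noise, which a zero-one law answers.
\end{enumerate}
No result of \cite{HZ20} is assumed. The nonelementary tools are the general
empirical process facts stated in Lemmas \ref{lem:pollard} and
\ref{lem:representation}.

Section \ref{sec:theory} states the theorem and Section \ref{sec:outline}
describes the argument. Section \ref{sec:discussion} compares it with earlier
work and records the origin of its ingredients. Sections \ref{sec:proof} and
\ref{sec:remaining} contain the proofs.

\subsection{Notation}

Inequalities, products, quotients and minima of vectors are taken
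coordinatewise, and $[a,b]=\{t:a\le t\le b\}$. A \emph{box} is a nonempty
product of $d$ bounded intervals of any type, single points included. Set
functions vanish on the empty set. We put $1/\infty=0$ and $\infty\cdot0=0$.
Empty sums are $0$ and empty products are $1$. The letters $c,C$ denote
positive constants that do not depend on $n$, and $\rightsquigarrow$ denotes
weak convergence.

\section{Limit distribution theory}\label{sec:theory}

\subsection{Assumptions}

The assumptions are those of \cite{HZ20}. Fix $x_0\in(0,1)^d$, an integer
$0\le s\le d$ and positive integers $\alpha_1,\dots,\alpha_s$, and put
$\alpha_k=\infty$ for $k>s$. Multi-indices $\bm j\in\mathbb Z_{\ge0}^d$ always
have $j_k=0$ for $k>s$. Let $|\bm j|_\alpha=\sum_kj_k/\alpha_k$ and
$J_\ast=\{\bm j:|\bm j|_\alpha=1\}$. The derivative $\partial^{\bm j}$ is
\emph{mixed} if $\bm j$ has two or more nonzero entries. For $\omega>0$ write
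$\omega^{1/\bm\alpha}=(\omega^{1/\alpha_k})_{k=1}^d$ and
\[
q_\omega(t)=\frac{f_0(x_0+\omega^{1/\bm\alpha}t)-f_0(x_0)}{\omega}
\qquad\text{for }x_0+\omega^{1/\bm\alpha}t\in[0,1]^d .
\]

\begin{assumption}\label{ass:smooth}
The function $f_0$ is coordinatewise nondecreasing on $[0,1]^d$. For $k\le s$,
the derivative $\partial_k^jf_0(x_0)$ is zero if $1\le j<\alpha_k$ and nonzero
if $j=\alpha_k$. As $\omega\downarrow0$, uniformly for bounded $t$ in the
domain of $q_\omega$,
\[
q_\omega(t)=\sum_{0<|\bm j|_\alpha\le1}\omega^{|\bm j|_\alpha-1}\,
\frac{\partial^{\bm j}f_0(x_0)}{\bm j!}\,t^{\bm j}+o(1).
\]
\end{assumption}

Monotonicity forces the terms with $|\bm j|_\alpha<1$ to vanish. This was
observed in \cite[Lemma 1]{HZ20}, and we use it in the following form.

\begin{lemma}\label{lem:drift}
Under Assumption \ref{ass:smooth}, $q_\omega(t)\to Q(t)$ uniformly for bounded
$t$ in the domain of $q_\omega$, where
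$Q(t)=\sum_{\bm j\in J_\ast}\partial^{\bm j}f_0(x_0)\,t^{\bm j}/\bm j!$ is
nondecreasing. For $k\le s$, the integer $\alpha_k$ is odd and
$\partial_k^{\alpha_k}f_0(x_0)>0$. In particular, $Q(t)\to\pm\infty$ as
$t_k\to\pm\infty$ with the other coordinates fixed.
\end{lemma}
\begin{proof}
This is proved in Section \ref{sec:remaining}.
\end{proof}

\begin{assumption}\label{ass:design}
The design is of one of two kinds.
\begin{itemize}
\item (\emph{Lattice}) The design is a product set containing $x_0$. Its $k$th
factor consists of $n_k=\lfloor n^{\beta_k}\rfloor$ points of $[0,1]$ with
spacing $1/n_k$, where $\beta_k>0$ and $\sum_k\beta_k=1$. We number the
coordinates so that $\alpha_1\beta_1\le\dots\le\alpha_d\beta_d$, and put
$\pi=1$ on $[0,1]^d$.
\item (\emph{Random}) The points $X_1,\dots,X_n$ are i.i.d.\ and independent
of the errors. Their density $\pi$ is bounded away from $0$ and $\infty$ on
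$[0,1]^d$, and is continuous on a neighborhood in $[0,1]^d$ of
$\{x:x_k=x_{0,k}\text{ for }k\le s\}$.
\end{itemize}
\end{assumption}

In both cases $\pi=0$ outside $[0,1]^d$.

\subsection{Limit distribution theory}

For the random design let $\kappa_\ast=1$ and $n_\ast=n$. For the lattice let
\begin{equation}\label{eq:kappa}
\kappa_\ast\in\operatorname*{arg\,max}_{1\le\ell\le d}\
\frac{\sum_{k\ge\ell}\beta_k}{2+\sum_{k\ge\ell}\alpha_k^{-1}},
\qquad n_\ast=n^{\sum_{k\ge\kappa_\ast}\beta_k}.
\end{equation}
The index $\kappa_\ast$ is called the critical dimension. With $\sigma^2$ the
error variance, put
\[
\rho=\frac1{2+\sum_{k\ge\kappa_\ast}\alpha_k^{-1}},\qquad
\omega_n=(\sigma^2/n_\ast)^\rho,\qquad
W_n=\frac{\hat f_n(x_0)-f_0(x_0)}{\omega_n}.
\]
For $u,v\in[0,\infty)^d$ define
\[
V(u,v)=\prod_{k=\kappa_\ast}^s(u_k+v_k)
\int\pi(x_{0,1},\dots,x_{0,s},x_{s+1},\dots,x_d)\dd x_{s+1}\cdots\dd x_d .
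\]
The integral is over $\prod_{k>s}[x_{0,k}-u_k,x_{0,k}+v_k]$, and it means
$\pi(x_0)$ when $s=d$. Let $\G$ be a continuous centered Gaussian process with
$\E\,\G(u,v)\G(u',v')=V(u\wedge u',v\wedge v')$. Define
\begin{align*}
\mathbb C(f_0,x_0)&=\sup_u\inf_v\bigg[\frac{\G(u,v)}{V(u,v)}
+\sum_{\substack{\bm j\in J_\ast\\ j_k=0,\ k<\kappa_\ast}}
\frac{\partial^{\bm j}f_0(x_0)}{(\bm j+\bm 1)!}
\prod_{k=\kappa_\ast}^s\frac{v_k^{j_k+1}-(-u_k)^{j_k+1}}{u_k+v_k}\bigg],\\
\mathbb D_{\bm\alpha}&=\sup_u\inf_v\bigg[\frac{\G(u,v)}{V(u,v)}
+\sum_{k=\kappa_\ast}^s\frac{v_k^{\alpha_k+1}-u_k^{\alpha_k+1}}{u_k+v_k}\bigg].
\end{align*}
Here $u,v\in(0,\infty)^d$ are subject to $u_k\le x_{0,k}$ and
$v_k\le1-x_{0,k}$ for $k>s$.

\begin{theorem}[Han and Zhang]\label{thm:main}
Let Assumptions \ref{ass:smooth} and \ref{ass:design} hold, and let the
$\xi_i$ be i.i.d.\ with mean $0$ and variance $\sigma^2\in(0,\infty)$.
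\begin{enumerate}
\item $W_n=\mathcal O_{\mathbf P}(1)$.
\item If $\kappa_\ast$ is unique, then
$W_n\rightsquigarrow\mathbb C(f_0,x_0)$.
\item Suppose that $\alpha_1,\dots,\alpha_s$ are pairwise coprime, or that
every mixed derivative $\partial^{\bm j}f_0(x_0)$ with $\bm j\in J_\ast$ is
zero. Then $\mathbb C(f_0,x_0)=_dK(f_0,x_0)\,\mathbb D_{\bm\alpha}$, where
\[
K(f_0,x_0)=\prod_{k=\kappa_\ast}^s
\bigg(\frac{\partial_k^{\alpha_k}f_0(x_0)}{(\alpha_k+1)!}\bigg)^{\rho/\alpha_k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The proof occupies Section \ref{sec:proof}.
\end{proof}

\begin{remark}
We prove slightly more. If $\kappa_\ast$ is the largest maximizer in
\eqref{eq:kappa}, then $W_n$ always converges in law, to the finite random
variable $W$ in \eqref{eq:W}. When there are several maximizers, some of the
variables in the sup-inf defining $W$ run over the integers. A univariate limit
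of this discrete kind appears in \cite{Ren26}.
\end{remark}

\section{Outline of the proof}\label{sec:outline}

After rescaling, $W_n=\max_u\min_vU_n(u,v)$, where $U_n(u,v)$ is the normalized
average over the block $[-u,v]$. Proposition \ref{prop:coupling} couples the
data with a white noise, uniformly over all boxes. This produces a limit field
$U$, and we show that $W_n\to W=\sup_{u>0}\inf_{v>0}U(u,v)$ almost surely.

If $u_n$ attains the maximum, then $W_n\le U_n(u_n,v)$ for every fixed $v>0$.
Along a subsequence, $u_n$ either escapes to infinity or converges to some
$u\ge0$. In the first case the drift sends $U_n(u_n,v)$ to $-\infty$, and in
the second $U_n(u_n,v)\to U(u,v)$. This is Proposition \ref{prop:corner}.
Applying it also with the roles of the corners exchanged gives
\[
\sup_{u>0}\inf_{v\ge0}U(u,v)\le\liminf_nW_n\le\limsup_nW_n
\le\sup_{u\ge0}\inf_{v>0}U(u,v).
\]
The left side equals $W$ by continuity. The right side equals $W$ because
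$\inf_{v>0}U(u,v)=-\infty$ whenever $u$ has a zero coordinate, which is
Proposition \ref{prop:boundary}. In this description we have ignored the
coordinates $k<\kappa_\ast$, in which the lattice is coarse. They fit the same
scheme once they are measured in lattice steps.

\section{Discussion and final remarks}\label{sec:discussion}

Like the original proof, ours uses a functional central limit theorem and a
maximal inequality. It does not need the preliminary rate of convergence, the
small deviation estimates with their three tuned exponents, the second
localization for the limit field, the peeling arguments, or the inequalities of
Talagrand and Borell. Nonuniform densities and the case $\kappa_\ast=s+1$
require no separate treatment. We do not revisit the minimax lower bound of
\cite{HZ20}, which is independent of Theorem \ref{thm:main}.

Several ingredients are borrowed. From \cite{HZ20} come the local scales and
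the comparison of their exponents, the blow-up argument behind Lemma
\ref{lem:drift}, and the device of fixing one corner, which is used there to
obtain the rate and the large deviation bound. The last auxiliary lemma of that
paper is the precursor of Proposition \ref{prop:boundary}; it too uses
independent slabs and splits off an independent Gaussian variable. Our zero-one
argument follows the usual proof that Brownian motion satisfies
$\liminf_{t\downarrow0}\mathbb B(t)/\sqrt t=-\infty$. The asymmetric treatment
of the two corners is the idea of lopsided convergence from variational
analysis \cite{AW83,JW09}. Invariance principles in weighted norms on unbounded
index sets are classical, see \cite{Mul68}, and almost sure representations
were used for argmax problems in \cite{KP90}. What is new here is that these
devices, used together, replace the two-sided localization.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

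Passing from one maximizer in \eqref{eq:kappa} to another multiplies $\omega_n$
by a constant. We may therefore take $\kappa=\kappa_\ast$ to be the largest
one.

\subsection{Rescaling}

Let $r_{n,k}=\omega_n^{1/\alpha_k}$ for $k\ge\kappa$ and $r_{n,k}=1/n_k$ for
$k<\kappa$. Put $\lambda_n=r_n/\omega_n^{1/\bm\alpha}$, so that
$\lambda_{n,k}=1$ for $k\ge\kappa$.

For the lattice, let $\gamma$ be the maximum in \eqref{eq:kappa} and let
$e_k=\beta_k-\gamma/\alpha_k$. Then
$n_k\omega_n^{1/\alpha_k}\sim\sigma^{2\rho/\alpha_k}n^{e_k}$. For
$1\le\ell\le d+1$ we have $\sum_{k\ge\ell}e_k\le2\gamma$, with equality exactly
at the maximizers. Hence $e_\kappa>0$, and $e_{\kappa-1}\le0$ if $\kappa>1$,
strictly if the maximizer is unique. Now $e_k$ has the sign of
$\alpha_k\beta_k-\gamma$, which is nondecreasing in $k$ and positive for $k>s$.
It follows that $\kappa\le s+1$, that $n_kr_{n,k}\to\infty$ for $k\ge\kappa$,
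and that
\begin{equation}\label{eq:lambda}
\lambda_n\to\lambda\in(0,\infty]^d,\qquad
\lambda_k=\infty\text{ for all }k<\kappa\text{ if }\kappa_\ast\text{ is unique}.
\end{equation}
For the random design \eqref{eq:lambda} is trivial. In both designs
$r_{n,k}\to0$ for $k\le s$ and $r_{n,k}=1$ for $k>s$.

The rescaled design points $T_{ni}=(X_i-x_0)/r_n$ lie in
$D_n=\{t:x_0+r_nt\in[0,1]^d\}$. Let
$N=\sigma^2/\omega_n^2=n_\ast\prod_{k\ge\kappa}r_{n,k}$, which tends to
infinity, and set
\[
\mu_n(B)=\frac1N\sum_i\bm 1_B(T_{ni}),\qquad
Z_n(B)=\frac1{\sigma\sqrt N}\sum_i\xi_i\bm 1_B(T_{ni}),\qquad
g_n(t)=q_{\omega_n}(\lambda_nt).
\]
The first $\kappa-1$ coordinates of $T_{ni}$ are integers. So in
\eqref{eq:estimator} it suffices to use rescaled blocks $[-u,v]\subset D_n$
with $u$ and $v$ in
\[
H=\{h\in[0,\infty)^d:h_k\in\mathbb Z\text{ for }k<\kappa\}.
\]
Over these blocks, omitting from the minimum those without design points,
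\begin{equation}\label{eq:Wn}
W_n=\max_u\min_vU_n(u,v),\qquad
U_n(u,v)=\frac{Z_n([-u,v])+\int_{[-u,v]}g_n\dd\mu_n}{\mu_n([-u,v])}.
\end{equation}

\subsection{Convergence over all boxes}

Let $\mu$ be the measure with density
\[
t\mapsto\pi(x_{0,1},\dots,x_{0,s},x_{0,s+1}+t_{s+1},\dots,x_{0,d}+t_d)
\]
with respect to the product of counting measure on $\mathbb Z^{\kappa-1}$ and
Lebesgue measure on $\R^{d-\kappa+1}$. For a box $B$ and $t\in\R^d$ put
\[
w(B)=\prod_{k=1}^d\Big(1+\sup_{t\in B}|t_k|\Big),\qquad
F(t)=\prod_{k=1}^d\frac1{1+|t_k|}.
\]
The point of this weight is that $\bm 1_B/w(B)\le F$ for every box $B$. The
next lemma collects the estimates that we need for $\bar\mu_n=\E\mu_n$.

\begin{lemma}\label{lem:design}
Under Assumption \ref{ass:design}:
\begin{enumerate}
\item $\int F^2\dd\bar\mu_n\le C$, and $\bar\mu_n(B)\le Cw(B)$ for all boxes
$B$.
\item $\bar\mu_n(B)\to\mu(B)$ uniformly over the boxes in any bounded set.
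\item Let $B_0\ni0$ be a box whose sides in the directions $k\ge\kappa$ have
positive length. There is $c>0$ such that, for large $n$,
$\bar\mu_n(B)\ge cw(B)$ for all boxes with $B_0\subset B\subset D_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
This is proved in Section \ref{sec:remaining}.
\end{proof}

\begin{proposition}\label{prop:coupling}
There is a probability space carrying a copy of the $n$th sample for every $n$,
and a centered Gaussian process $Z$ indexed by boxes with
$\E Z(B)Z(B')=\mu(B\cap B')$, such that almost surely
\begin{equation}\label{eq:coupling}
\sup_B\frac{|Z_n(B)-Z(B)|+|\mu_n(B)-\bar\mu_n(B)|}{w(B)}\to0,\qquad
\sup_B\frac{|Z(B)|}{w(B)}<\infty,
\end{equation}
and $Z(B_m)\to Z(B)$ whenever $\mu(B_m\triangle B)\to0$ and $w(B_m)\to w(B)$.
Moreover, for every box $S$, with $C$ depending only on $d$,
\begin{equation}\label{eq:maximal}
\E\sup_{B\subset S}|Z(B)|\le C\sqrt{\mu(S)}.
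\end{equation}
\end{proposition}

We use two standard results. The first consists of the maximal inequality and
the functional central limit theorem of Pollard
\cite[Sections 7 and 10]{Pol90}, specialized to VC classes. For such classes
his manageability hypothesis follows from the uniform covering bound
\cite[Theorem 2.6.7]{vdVW96}.

\begin{lemma}\label{lem:pollard}
Let $\mathcal G$ be a pointwise measurable VC-subgraph class of functions on
$\R^d$ with measurable envelope $G$. For each $n$, let $(\eta_{ni},T_{ni})$ be
finitely many independent random elements of $\R\times\R^d$ such that
$G_{ni}=|\eta_{ni}|G(T_{ni})$ is square integrable. For $\varphi\in\mathcal G$
put
$\nu_n(\varphi)=\sum_i\big(\eta_{ni}\varphi(T_{ni})-\E\,\eta_{ni}\varphi(T_{ni})\big)$.
\begin{enumerate}
\item $\E\sup_\varphi|\nu_n(\varphi)|\le C(\sum_i\E G_{ni}^2)^{1/2}$, where $C$
depends only on the VC index.
\item Suppose that each $\eta_{ni}\varphi(T_{ni})$ has mean zero, that
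$\sum_i\E G_{ni}^2$ is bounded, that
$\sum_i\E G_{ni}^2\bm 1\{G_{ni}>\varepsilon\}\to0$ for every $\varepsilon>0$,
and that the covariance function of $\nu_n$ converges uniformly on
$\mathcal G\times\mathcal G$. Then $\nu_n$ converges weakly in
$\ell^\infty(\mathcal G)$ to a tight centered Gaussian process $\nu$ with the
limiting covariance. The paths of $\nu$ are continuous for the semimetric
$\|\nu(\varphi)-\nu(\varphi')\|_{L_2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\cite[Theorem 1.10.4 and Addendum 1.10.5]{vdVW96}}]
\label{lem:representation}
Suppose that maps $\zeta_n$ from probability spaces $\Omega_n$ to a metric
space converge weakly to a tight Borel law. Then some probability space carries
measure preserving maps $\phi_n$ into $\Omega_n$ and a random element $\zeta$
with that law, such that $\zeta_n\circ\phi_n\to\zeta$ almost surely.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:coupling}]
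Let $\mathcal G=\{\bm 1_B/w(B):B\text{ a box}\}$, with envelope $F$. Each
subgraph is the union of $\R^d\times(-\infty,0)$ and a box in $\R^{d+1}$, so
$\mathcal G$ is VC-subgraph. Approximation by boxes with rational corners shows
that it is pointwise measurable. Lemma \ref{lem:pollard}(1) with
$\eta_{ni}=1/N$ and Lemma \ref{lem:design}(1) give
\[
\E\Delta_n\le CN^{-1/2}\to0,\qquad\text{where }
\Delta_n=\sup_B|\mu_n(B)-\bar\mu_n(B)|/w(B).
\]

Next take $\eta_{ni}=\xi_i/(\sigma\sqrt N)$, so that $\nu_n=Z_n/w$. Then
$\sum_i\E G_{ni}^2=\int F^2\dd\bar\mu_n\le C$. Since $F\le1$, the Lindeberg sum
is at most $C\,\E\xi_1^2\bm 1\{|\xi_1|>\varepsilon\sigma\sqrt N\}\to0$. By Lemma
\ref{lem:design}(1), the covariance function satisfies
\[
\frac{\bar\mu_n(B\cap B')}{w(B)w(B')}\le\frac C{\max\{w(B),w(B')\}},
\]
so it is uniformly small when either weight is large. Boxes of bounded weight
lie in a bounded set, where Lemma \ref{lem:design}(2) applies. Thus the
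covariance converges uniformly to $\mu(B\cap B')/(w(B)w(B'))$. By Lemma
\ref{lem:pollard}(2), $(Z_n/w,\Delta_n)\rightsquigarrow(Z/w,0)$, where $Z/w$ is
bounded and is continuous for the $L_2(\mu)$ distance on $\mathcal G$. This
gives the stated continuity of $Z$, and Lemma \ref{lem:representation} gives
\eqref{eq:coupling}.

Finally, Lemma \ref{lem:pollard}(1) for the class $\{\bm 1_B:B\subset S\}$ with
envelope $\bm 1_S$ yields
$\E\sup_{B\subset S}|Z_n(B)|\le C\bar\mu_n(S)^{1/2}$. Now \eqref{eq:maximal}
follows from Fatou's lemma.
\end{proof}

From now on we work on this probability space. The sets of limiting corners are
\begin{align*}
H_1&=\{u\in H:\ u_k=0\text{ if }\lambda_k=\infty,\quad
u_k\le x_{0,k}\text{ if }k>s\},\\
H_2&=\{v\in H:\ v_k=0\text{ if }\lambda_k=\infty,\quad
v_k\le1-x_{0,k}\text{ if }k>s\}.
\end{align*}
They are closed, and $H_i^+=\{h\in H_i:h_k>0\text{ for all }k\ge\kappa\}$ is
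dense in $H_i$. For fixed $u\in H_1$ and $v\in H_2$ we have $[-u,v]\subset D_n$
for large $n$. On this block, Lemma \ref{lem:drift} and \eqref{eq:lambda} show
that $g_n$ converges uniformly to the continuous nondecreasing function
$g(t)=Q(\lambda t)$. If moreover $u\in H_1^+$ or $v\in H_2^+$, then
$\mu([-u,v])>0$, and we define
\begin{equation}\label{eq:W}
U(u,v)=\frac{Z([-u,v])+\int_{[-u,v]}g\dd\mu}{\mu([-u,v])},\qquad
W=\sup_{u\in H_1^+}\inf_{v\in H_2^+}U(u,v).
\end{equation}
When corners converge in $H$, their first $\kappa-1$ coordinates are eventually
constant, so the symmetric difference with the limit block has $\mu$-measure
tending to zero. Hence, almost surely, $Z([-u,v])$ is continuous in $(u,v)$,
and so is $U$ wherever it is defined.

The law of $W$ is determined by the covariance of $Z$. Indeed, let $(v^j)$ be
dense in $H_2^+$. Over any compact subset of $H_1^+$, compactness gives
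$\sup_u\inf_jU(u,v^j)=\lim_m\sup_u\min_{j\le m}U(u,v^j)$. So $W$ is a
measurable function of countably many values of $Z$.

\subsection{Moving one corner}

The next statement is deterministic, so the sequences in it may depend on the
outcome.

\begin{proposition}\label{prop:corner}
Fix an outcome for which the almost sure conclusions of Proposition
\ref{prop:coupling} hold, and let $n$ run through any infinite set of integers.
\begin{enumerate}
\item Let $u_n\in H$ with $-u_n\in D_n$. Along some subsequence, either
$U_n(u_n,v)\to-\infty$ for all $v\in H_2^+$, or there is $u\in H_1$ such that
$U_n(u_n,v)\to U(u,v)$ for all $v\in H_2^+$.
\item Let $v_n\in H\cap D_n$. Along some subsequence, either
$U_n(u,v_n)\to+\infty$ for all $u\in H_1^+$, or there is $v\in H_2$ such that
$U_n(u,v_n)\to U(u,v)$ for all $u\in H_1^+$.
\end{enumerate}
In each case the blocks involved contain design points for large $n$.
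\end{proposition}

\begin{proof}
The two parts are exchanged by reflecting $t\mapsto-t$ and changing the signs
of the noise and the drift, so we prove (1). Let $v\in H_2^+$ and
$R_n=[-u_n,v]$. The subsequences chosen below do not depend on $v$. Apply Lemma
\ref{lem:design} with $B_0=[0,v]$, together with \eqref{eq:coupling}. For large
$n$ and all boxes $B$,
\begin{equation}\label{eq:mass}
\mu_n(R_n)\ge cw(R_n),\qquad \mu_n(B)+|Z_n(B)|\le Cw(B).
\end{equation}

\smallskip\noindent\textbf{(Case 1: $\lambda_nu_n$ is bounded).}
By \eqref{eq:lambda}, $u_n$ is bounded, and the integer $u_{n,k}$ is eventually
zero if $\lambda_k=\infty$. Along a subsequence, therefore, $u_n\in H_1$ and
$u_n\to u\in H_1$. Put $R=[-u,v]$. By \eqref{eq:coupling}, the continuity of
$Z$ and Lemma \ref{lem:design}(2),
\[
Z_n(R_n)\to Z(R),\qquad \mu_n(R_n\cap B)\to\mu(R\cap B)
\quad\text{for every box }B.
\]
All the $R_n$ lie in one block $[-\bar u,v]$ with $\bar u\in H_1$. There
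$g_n\to g$ uniformly, and $g$ is a uniform limit of linear combinations of
indicators of boxes. Hence $\mu_n(R_n)\to\mu(R)>0$ and
$\int_{R_n}g_n\dd\mu_n\to\int_Rg\dd\mu$, so $U_n(u_n,v)\to U(u,v)$.

\smallskip\noindent\textbf{(Case 2: $\lambda_nu_n$ is unbounded).}
Along a subsequence, $\lambda_{n,k}u_{n,k}\to\infty$ for some $k$, and
necessarily $k\le s$. By \eqref{eq:mass}, the noise $Z_n(R_n)/\mu_n(R_n)$ is
bounded. It remains to show that the mean of $g_n$ over $R_n$ tends to
$-\infty$.

Fix $L>0$ and let $R_n'=\{t\in R_n:\lambda_{n,k}t_k>-L\}$. We claim that
$\mu_n(R_n')\le\mu_n(R_n)/2$ for large $n$. If $\lambda_k<\infty$, then
$u_{n,k}\to\infty$, so $w(R_n')/w(R_n)\to0$ and the claim follows from
\eqref{eq:mass}. If $\lambda_k=\infty$, then the design is a lattice, $v_k=0$,
and eventually $u_{n,k}\ge1$. For large $n$ the design points of $R_n'$ all lie
in the layer $t_k=0$. The layer $t_k=-1$ of $R_n$ contains equally many, and
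the claim follows again.

Let $y=\lambda v$, and let $y^L$ be $y$ with its $k$th coordinate replaced by
$-L$. By the monotonicity of $f_0$ and Lemma \ref{lem:drift},
$g_n\le Q(y)+o(1)$ on $R_n'$ and $g_n\le Q(y^L)+o(1)$ on $R_n\setminus R_n'$.
Since $Q(y^L)\le Q(y)$, the claim gives
\[
\limsup_n\frac1{\mu_n(R_n)}\int_{R_n}g_n\dd\mu_n\le\frac{Q(y)+Q(y^L)}2 .
\]
By Lemma \ref{lem:drift}, the right side tends to $-\infty$ as $L\to\infty$.
\end{proof}

\subsection{Degenerate corners of the limit}

\begin{proposition}\label{prop:boundary}
Almost surely, $\inf_{v\in H_2^+}U(u,v)=-\infty$ for all
$u\in H_1\setminus H_1^+$.
\end{proposition}

\begin{proof}
The set $H_1\setminus H_1^+$ is a countable union of sets
$E=\{u\in H_1:u\le\bar u\}$, where $\bar u\in H_1$ and $\bar u_k=0$ for some
$k\ge\kappa$. Fix such $\bar u$ and $k$, and fix $v\in H_2^+$. For $m\ge1$ let
$v^m\in H_2^+$ be $v$ with its $k$th coordinate divided by $m$. The boxes
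$B_m=[0,v^m]$ and $S_m=[-\bar u,v^m]$ satisfy
$c/m\le\mu(B_m)\le\mu(S_m)\le C/m$. Consider the events
\[
A_m=\Big\{\sup_{u\in E}Z([-u,v^m])\le-m^{-1/2}\Big\}.
\]
On $A_m$ we have, for all $u\in E$,
\[
U(u,v^m)\le g(v)-\frac{m^{-1/2}}{\mu(S_m)}\le g(v)-\frac{\sqrt m}C .
\]
It therefore suffices to prove that almost surely infinitely many $A_m$ occur.

Let $M_m=\sup_{u\in E}\{Z([-u,v^m])-Z(B_m)\}\ge0$. By continuity, this
supremum may be taken over a countable set. Each difference is uncorrelated
with $Z(B_m)$, so $M_m$ is independent of $Z(B_m)$. By \eqref{eq:maximal},
$\E M_m\le C_1m^{-1/2}$ for a constant $C_1$. Markov's inequality and
$\operatorname{Var}Z(B_m)\ge c/m$ now give
\[
\Prob(A_m)\ge\Prob\big(M_m\le2C_1m^{-1/2}\big)\,
\Prob\big(Z(B_m)\le-(2C_1+1)m^{-1/2}\big)\ge p
\]
for some $p>0$ and all $m$. Hence $\Prob(A_m\text{ infinitely often})\ge p$.

Let $\mathcal A_j$ be the $\sigma$-field generated by the $Z(B)$ with $B$ inside
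the slab $\Lambda_j=\{t:v_k/(j+1)<t_k\le v_k/j\}$. The slabs are disjoint, so
the $\mathcal A_j$ are independent. Since $k\ge\kappa$, the hyperplane $t_k=0$
is $\mu$-null, and thus $Z(B)=\sum_{j\ge m}Z(B\cap\Lambda_j)$ in $L_2$ for every
box $B\subset S_m$. So $A_m$ agrees up to a null set with an event in
$\sigma(\mathcal A_j:j\ge m)$. By Kolmogorov's zero-one law,
$\Prob(A_m\text{ infinitely often})=1$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{(Step 1: convergence).}
Fix an outcome for which Propositions \ref{prop:corner} and
\ref{prop:boundary} hold. Suppose that $W_n\to\ell\in[-\infty,\infty]$ along a
subsequence. The extrema in \eqref{eq:Wn} are attained, because $U_n$ takes
finitely many values.

Let $u_n$ attain the maximum. For each $v\in H_2^+$ we have
$W_n\le U_n(u_n,v)$ for large $n$. By Proposition \ref{prop:corner}(1), either
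$\ell=-\infty$, or $\ell\le\inf_{v\in H_2^+}U(u,v)$ for some $u\in H_1$. This
infimum is at most $W$, by definition if $u\in H_1^+$ and by Proposition
\ref{prop:boundary} otherwise. In all cases $\ell\le W$ and $\ell<\infty$.

Next fix $u\in H_1^+$ and let $v_n$ minimize $U_n(u,\cdot)$, so that
$W_n\ge U_n(u,v_n)$ for large $n$. As $\ell<\infty$, Proposition
\ref{prop:corner}(2) gives $\ell\ge U(u,v)>-\infty$ for some $v\in H_2$. Since
$U(u,\cdot)$ is continuous and $H_2^+$ is dense in $H_2$, it follows that
$\ell\ge\inf_{H_2^+}U(u,\cdot)$. Taking the supremum over $u$ yields
$\ell\ge W$.

Thus $W$ is finite and $W_n\to W$ almost surely on the space of Proposition
\ref{prop:coupling}. Hence $W_n\rightsquigarrow W$ for the original samples,
which proves (1).

\smallskip\noindent\textbf{(Step 2: identification).}
Suppose that $\kappa_\ast$ is unique. By \eqref{eq:lambda}, the corners in
$H_1$ and $H_2$ vanish in all coordinates $k<\kappa$. Therefore
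$\mu([-u,v])=V(u,v)$, and $Z([-u,v])$ has the covariance of $\G(u,v)$. On
$[-u,v]$ we have $g=Q$. The $\mu$-mean of $t^{\bm j}$ over this block is zero
if $j_k>0$ for some $k<\kappa$, and otherwise equals
\[
\prod_{k=\kappa}^s\frac{v_k^{j_k+1}-(-u_k)^{j_k+1}}{(j_k+1)(u_k+v_k)} .
\]
So $W=_d\mathbb C(f_0,x_0)$, which proves (2).

\smallskip\noindent\textbf{(Step 3: scaling).}
For $\bm j\in J_\ast$, multiplying $\sum_kj_k/\alpha_k=1$ by
$\alpha_1\cdots\alpha_s$ shows that $\alpha_k$ divides
$j_k\prod_{l\le s,\,l\ne k}\alpha_l$ for each $k\le s$. If
$\alpha_1,\dots,\alpha_s$ are pairwise coprime, then $\alpha_k$ divides $j_k$,
and $\bm j$ has only one nonzero entry. Under either hypothesis of (3), Lemma
\ref{lem:drift} therefore shows that the drift in $\mathbb C(f_0,x_0)$ is
\[
\sum_{k=\kappa}^sb_k\,\frac{v_k^{\alpha_k+1}-u_k^{\alpha_k+1}}{u_k+v_k},
\qquad b_k=\frac{\partial_k^{\alpha_k}f_0(x_0)}{(\alpha_k+1)!}>0 .
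\]
Write $K=K(f_0,x_0)$. For $\kappa\le k\le s$ replace $(u_k,v_k)$ by
$(a_ku_k,a_kv_k)$, where $a_k=(K/b_k)^{1/\alpha_k}$. This preserves the ranges
of $u$ and $v$ and turns each $b_k$ into $K$. It multiplies $V$ by
$\prod_ka_k=K^{1/\rho-2}/K^{1/\rho}=K^{-2}$, and hence multiplies the process
$\G/V$ by $K$ in law. This proves (3).
\end{proof}

\section{Remaining proofs}\label{sec:remaining}

\subsection{Proof of Lemma \ref{lem:drift}}

\begin{proof}
We first show that if a nondecreasing polynomial $P$ on $\R^s$ has degree
$m\ge1$ in $t_k$, then $m$ is odd and the coefficient of $t_k^m$ is a positive
constant. Call this coefficient $a(t')$, where $t'$ denotes the other
variables. At a point where $a(t')\ne0$, monotonicity in $t_k$ forces $m$ to be
odd and $a(t')>0$. Now $a(t')$ is the limit of $P(t)/t_k^m$ both as
$t_k\to+\infty$ and as $t_k\to-\infty$. The first limit is nondecreasing in
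$t'$ and the second is nonincreasing, so $a$ is constant.

Suppose that $\partial^{\bm j}f_0(x_0)\ne0$ for some $\bm j$ with
$0<|\bm j|_\alpha<1$, and let $\theta$ be the least such value of
$|\bm j|_\alpha$. By Assumption \ref{ass:smooth}, $\omega^{1-\theta}q_\omega$
converges pointwise on $\R^s\times\{0\}^{d-s}$ to
\[
P(t)=\sum_{|\bm j|_\alpha=\theta}
\frac{\partial^{\bm j}f_0(x_0)}{\bm j!}\,t^{\bm j}.
\]
This polynomial is nonconstant and nondecreasing, so it contains a pure power
$t_k^m$ with $m\ge1$. Then $m=\theta\alpha_k<\alpha_k$ and
$\partial_k^mf_0(x_0)\ne0$, contrary to Assumption \ref{ass:smooth}.

Hence $q_\omega\to Q$ as stated, and $Q$ is nondecreasing. Its degree in $t_k$
is $\alpha_k$, with leading coefficient
$\partial_k^{\alpha_k}f_0(x_0)/\alpha_k!$. The first paragraph gives the
remaining assertions.
\end{proof}

\subsection{Proof of Lemma \ref{lem:design}}

\begin{proof}
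If a box $B$ has side lengths $\ell_k$, then $\prod_k(1+\ell_k)\le2^dw(B)$. If
also $0\in B$, then $w(B)\le\prod_k(1+\ell_k)$.

For the random design, $\bar\mu_n$ has Lebesgue density $\pi(x_0+r_nt)$. This
density is bounded above, which gives (1). It converges pointwise to the
density of $\mu$, so dominated convergence gives (2). It is bounded below on
$D_n$, and $\ell_k\ge c(1+\ell_k)$ when $B\supset B_0$, which gives (3).

For the lattice, let $\delta_{n,k}=1/(n_kr_{n,k})$ be the mesh of the $k$th
rescaled grid. It equals $1$ for $k<\kappa$ and tends to $0$ for $k\ge\kappa$.
Let $\tau_{n,k}$ put mass $\delta_{n,k}$ at each point of this grid. Since
$N\prod_k\delta_{n,k}\to1$, we have
$\bar\mu_n=(1+o(1))\bigotimes_k\tau_{n,k}$. The grid contains $0$, so
$\int(1+|t|)^{-2}\dd\tau_{n,k}\le\delta_{n,k}+2$. For every interval $I$ in the
$k$th side of $D_n$,
\begin{equation}\label{eq:count}
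\big|\tau_{n,k}(I)-|I|\big|\le\delta_{n,k}.
\end{equation}
These two bounds give (1). The $k$th side of $D_n$ exhausts $\R$ if $k\le s$,
and equals $[-x_{0,k},1-x_{0,k}]$ if $k>s$. So (2) follows from
\eqref{eq:count} for $k\ge\kappa$, because for $k<\kappa$ the measure
$\tau_{n,k}$ eventually agrees on any bounded set with counting measure on
$\mathbb Z$. Finally, if $0\in I$, then
\[
\tau_{n,k}(I)\ge\max\{\delta_{n,k},|I|-\delta_{n,k}\}\ge(\delta_{n,k}+|I|)/3.
\]
When $I$ is the $k$th side of a box $B\supset B_0$, this is at least
$c(1+|I|)$, since $\delta_{n,k}=1$ for $k<\kappa$ and $|I|$ is bounded below
for $k\ge\kappa$. This gives (3).
\end{proof}

\end{document}
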